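# Optimal universal learning machines for mixed states of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-level system is prepared in one of two unknown mixed states, and a machine must identify which one with the help of $n$ training copies of each. Fanizza, Mari and Giovannetti determined the optimal machine and its error for qubits. We remove the restriction on the dimension. For the Hilbert–Schmidt prior, and for the prior induced by any $K$-dimensional environment, one explicit and efficient measurement is exactly optimal for all $n$, $d$ and $K$. For $K\ge d$ we obtain the $1/n$ correction to its error, which contains the qubit formula as a special case. As $n,d\to\infty$ at any relative speed, the error approaches an elementary function of $K/d+K^2/n$, uniformly in $K$. For states with assigned spectra and random eigenbases we obtain the exact high-dimensional learning curve in terms of free convolutions.

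## I. Introduction

In supervised learning a classifier is inferred from labelled examples. When the examples are quantum systems, no finite number of them reveals their state, and the best strategy may be to measure them together with the system to be classified. The simplest instance is the learning version of Helstrom's discrimination problem [1], in which the classical descriptions of two template states are replaced by $n$ copies of each.

Machines for this task were introduced in [2], [3], and the problem is solved for pure templates in every dimension [3], [4]. Sentís *et al.* [5] treated mixed qubits. Fanizza, Mari and Giovannetti [6] found the optimal machine and its $1/n$ correction for qubits of unequal purities and for qubits uniform in the Bloch ball. They also treated pure states of known overlap. Qubit machines that measure the training set first are studied in [7], [8], and [9] reviews the subject. The solutions for mixed states rest on a reduction to $2\times2$ blocks that is special to $SU(2)$. To our knowledge, the optimal error for mixed templates has not been determined for $d>2$.

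Here we extend both mixed-state scenarios of [6] to $d$-level systems. We also determine the whole learning curve in high dimension, where the training set is too small for tomography and an expansion around the Helstrom error does not apply. For example, for random templates of rank $K$ the optimal error is

$$\frac{K}{4d}+\frac{K^2}{4n}+o(1)\qquad (n,d\to\infty)$$

whenever $K/d+K^2/n\le1/2$.

Several ingredients come from elsewhere. We use Jucys–Murphy elements and Jucys' product formula [10], which have also been applied to averaged mixed states in spectrum estimation [11]. The link between these elements and free probability is due to Biane [12], and Collins, Novak and Śniady [13] proved asymptotic freeness of the corresponding quantum random matrices. We prove the version needed here, which also covers low rank. Our treatment of assigned spectra is modelled on the shrinkage formula of Ledoit and Péché [14] and uses an inequality of Sra [15]. One final integral is taken from Mejía, Zapata and Botero [16].

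Section II sets up the model and Sec. III derives the results. Section III-A treats assigned spectra and leads to Eq. (14). Section III-B treats induced priors and leads to Eqs. (17), (18) and (23). Section III-C compares different machines. An implementation is given in Sec. IV and conclusions in Sec. V. The longer proofs are in the Appendix.

## II. The model

A system $X$ of dimension $d\ge2$ is in the state $\rho_1$ or $\rho_2$ with equal probability. Registers $A$ and $B$ contain $\rho_1^{\otimes n}$ and $\rho_2^{\otimes n}$. A machine is a two-outcome POVM $\{\Pi_1,\Pi_2\}$ on $AXB$.

The templates are drawn independently from unitarily invariant priors, and $\mathbb E$ denotes the average over them. Put $\omega_y^{(n)}=\mathbb E\,\rho_y^{\otimes n}$ for $y=1,2$, and

$$\Theta=\big(\omega_1^{(n+1)}\big)_{AX}\otimes\big(\omega_2^{(n)}\big)_B-\big(\omega_1^{(n)}\big)_A\otimes\big(\omega_2^{(n+1)}\big)_{XB}.\tag{1}$$

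By Helstrom's theorem, the least average error of a machine and the least average error with known templates are, respectively,

$$P^{(n)}_{\min}=\tfrac12-\tfrac14\|\Theta\|_1,\qquad \bar P_H=\tfrac12-\tfrac14\,\mathbb E\|\rho_1-\rho_2\|_1 .\tag{2}$$

We study two scenarios, numbered as in [6].

- **i)** The templates have assigned, possibly different, spectra and Haar-random eigenbases.
- **ii)** Each template is the marginal of a Haar-random pure state of $\mathbb C^d\otimes\mathbb C^K$, with $K\ge1$.

The priors in ii) are the induced measures of [17]. For $K=1$ they give pure states. For $K\ge d$ they have density proportional to $(\det\rho)^{K-d}$. In particular $K=d$ is the flat, or Hilbert–Schmidt, measure, and $K=d=2$ is the hard sphere prior of [6].

## III. Derivation

We do not diagonalize $\Theta$. We express it through the two operators

$$J_1=\sum_{a=1}^nS_{A_aX},\qquad J_2=\sum_{a=1}^nS_{B_aX},\tag{3}$$

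where $S$ swaps the indicated systems.

Let $E_\lambda$ be the Schur–Weyl projector of a Young diagram $\lambda$ with at most $d$ rows, and let $s_\lambda$ be the Schur polynomial. Then

$$\omega^{(n)}_y=\sum_\lambda\chi_y(\lambda)E_\lambda,\qquad \chi_y(\lambda)=\frac{\mathbb E\,s_\lambda(\rho_y)}{s_\lambda(1^d)}.$$

If $A$ has diagram $\lambda$, the diagram of $AX$ is obtained by adding a box $\square$. On that subspace $J_1$ equals the content $\mathrm{ct}(\square)$, the column index minus the row index [10]. Different addable boxes have different contents. The same holds for $B$ and $J_2$. Hence $\omega_y^{(n+1)}=(\omega_y^{(n)}\otimes\mathbb 1/d)\,R_y$, where

$$R_y=\sum_\lambda E_\lambda\,R_{y,\lambda}(J_y),\qquad R_{y,\lambda}(\mathrm{ct}(\square))=d\,\frac{\chi_y(\lambda+\square)}{\chi_y(\lambda)} .\tag{4}$$

Sectors with $\chi_y(\lambda)=0$ never occur and are discarded.

Define
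$$\varphi(Z)=\operatorname{Tr}\big[(\omega_1^{(n)}\otimes\mathbb 1/d\otimes\omega_2^{(n)})Z\big].$$
On operators commuting with the Schur–Weyl projectors of $A$ and $B$, this is a tracial state, so $\varphi(|Z|)$ obeys the triangle inequality. Both $J_y$ and $R_y$ are such operators. Therefore

$$P_{\min}^{(n)}=\tfrac12-\tfrac14\,\varphi(|R_1-R_2|),\tag{5}$$

and measuring the sign of $R_1-R_2$ is optimal.

To evaluate (5) in high dimension, introduce a scale $r$, which plays the role of a rank. Consider sequences of problems with

$$r\to\infty,\qquad r/d\to u\in[0,\infty),\qquad r^2/n\to v\in[0,\infty).\tag{6}$$

Set $t_y=r\rho_y$ and $x_y=(r/n)J_y$. Let $NC(y_1,\dots,y_k)$ be the set of noncrossing partitions of $\{1,\dots,k\}$ such that $y_i$ takes a constant value $y(V)$ on each block $V$.

Appendix B shows that in the limits considered below there are numbers $c^y_\ell$ for which, for any nonempty words $W_1,\dots,W_p$ in $t_1,t_2$,

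$$\begin{gathered}\mathbb E\prod_{j=1}^p\frac{\operatorname{Tr}W_j}{r}\to\prod_{j=1}^p\mathsf M(W_j),\\ \mathsf M(t_{y_1}\cdots t_{y_k})=\sum_{\pi\in NC(y_1,\dots,y_k)}u^{|\pi|-1}\prod_{V\in\pi}c^{y(V)}_{|V|}.\end{gathered}\tag{7}$$

Appendix A shows that (6) and (7) imply, with $c_0^y=0$,

$$\varphi(x_{y_1}\cdots x_{y_k})\to\sum_{\pi\in NC(y_1,\dots,y_k)}\ \prod_{V\in\pi}\Big(u\,c^{y(V)}_{|V|}+v\,c^{y(V)}_{|V|-1}\Big).\tag{8}$$

By the moment–cumulant formula [18], this means that $x_1$ and $x_2$ become freely independent, with free cumulants $uc^y_\ell+vc^y_{\ell-1}$.

### A. Scenario i): Mixed states with assigned spectra

Let $p_{y,1},\dots,p_{y,d}$ be the eigenvalues of $\rho_y$. Assume (6) with $v>0$. Assume also that, for a constant $C$ and probability measures $\mu_1,\mu_2$,

$$r\max_ip_{y,i}\le C,\qquad \sum_ip_{y,i}\,\delta_{rp_{y,i}}\to\mu_y\quad\text{weakly}.\tag{9}$$

Eigenvalues of order $1/d$ correspond to $r=d$ and $u=1$. Ranks much smaller than $d$ correspond to $u=0$.

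Let $\sigma_v$ be the centred semicircle law of variance $v$, and let $\boxplus$ denote free additive convolution. Define

$$m'_y=\mu_y\boxplus\sigma_v,\qquad G_y(z)=\int\frac{dm'_y(x)}{z-x},\qquad w_y(z)=z-vG_y(z).\tag{10}$$

It is known that $G_y=\int(w_y-t)^{-1}d\mu_y(t)$, that $G_y$ extends continuously from the upper half-plane to the real line, and that $m'_y$ has density $\operatorname{Im}w_y/(\pi v)$ [19]. On the open set $O_y\subset\mathbb R$ where this density is positive, put

$$f_y(x)=\frac{|w_y(x)|^2}{v+ux}.\tag{11}$$

Put $f_y=0$ elsewhere. Finally, define a measure $\nu_y$ by

$$\int g\,d\nu_y=g(0)+\int_{O_y}\frac{g(f_y(x))-g(0)}{f_y(x)}\,dm_y'(x).\tag{12}$$

Appendix C proves the following facts. The law of $x_y$ under $\varphi$ converges in moments to a compactly supported law $m_y$. The measure $\nu_y$ is the image of $m_y$ under $f_y$. For every bounded continuous $g\ge0$,

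$$\varphi(|R_y-g(x_y)|)\to\int|f_y-g|\,dm_y .\tag{13}$$

Given $\epsilon>0$, choose such a $g_y$ with $\int|f_y-g_y|\,dm_y<\epsilon$. Choose a real polynomial $q_y$ within $\epsilon$ of $g_y$ on the support of $m_y$. Equation (13) and convergence of moments give

$$\limsup\varphi(|R_y-q_y(x_y)|)\le2\epsilon,\qquad \int|f_y-q_y|\,dm_y\le2\epsilon .$$

By (8), $q_1(x_1)-q_2(x_2)$ converges in moments to $q_1(\xi_1)-q_2(\xi_2)$, where $\xi_1,\xi_2$ are free with laws $m_1,m_2$. The limit is bounded, so the first absolute moment converges too. We apply the triangle inequality in (5) and let $\epsilon\to0$.

The result is that, *under (6) with $v>0$ and (9),*

$$\boxed{\;P_{\min}^{(n)}\to\frac12-\frac14\int|z|\,d(\nu_1\boxplus\check\nu_2)(z),\;}\tag{14}$$

where $\check\nu_2$ is the reflection of $\nu_2$ about zero. Thus the optimal learner performs like an agent who knows two independently rotated states, whose eigenvalues multiplied by $d$ have laws $\nu_1$ and $\nu_2$.

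For instance, a normalized projector of rank $r$ has $\mu_y=\delta_1$. Then $m_y'$ is a semicircle law centred at $1$, and $f_y(x)=(v+x)/(v+ux)$ on $O_y$.

### B. Scenario ii): Mixed states with Hilbert–Schmidt and induced priors

The average of $n$ copies of a Haar-random pure state is the normalized symmetric projector. Tracing out the environments gives

$$\omega^{(n)}_y=\frac{\sum_{\sigma}K^{\#\sigma}S_\sigma}{dK(dK+1)\cdots(dK+n-1)},\tag{15}$$

where $S_\sigma$ permutes the $n$ systems and $\#\sigma$ counts the cycles of $\sigma$.

A permutation of $AX$ arises uniquely from a permutation of $A$ in one of two ways. Either $X$ is added as a fixed point, which adds a cycle, or one multiplies by a transposition $(A_a\,X)$, which does not. This is Jucys' recursion, and it gives

$$R_y=\frac{d\,(K+J_y)}{dK+n}.\tag{16}$$

The constant cancels in $R_1-R_2$. Consequently, *for every $n$, $d$ and $K$, it is optimal to answer $1$ on the positive eigenspace of $J_1-J_2$ and $2$ on its complement, and*

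$$\boxed{\;P^{(n)}_{\min}=\frac12-\frac{d}{4(dK+n)}\,\varphi(|J_1-J_2|).\;}\tag{17}$$

We call this measurement the swap machine. For $d=K=2$ and a register of spin $j$, the operator $R_y/d$ has eigenvalues $(2+n/2+j)/(n+4)$ and $(1+n/2-j)/(n+4)$. These are the ratios computed in [6].

#### 1) Fixed dimension

Write $\rho_1-\rho_2=\sum_i\delta_i|i\rangle\langle i|$ and set

$$V_{ij}=\sum_{y=1,2}\Big(\langle j|\rho_y|j\rangle-|\langle i|\rho_y|j\rangle|^2\Big).$$

Since the optimal measurement is known exactly, its error can be found by perturbation theory. Appendix D proves that, *for fixed $K\ge d\ge2$,*

$$\boxed{\;P_{\min}^{(n)}=\bar P_H+\frac{C_{d,K}}n+o(1/n),\;}\tag{18}$$

with the finite constant

$$C_{d,K}=\frac12\,\mathbb E\!\!\sum_{i,j:\,\delta_i\delta_j<0}\!\frac{|\delta_i|\,V_{ij}}{(\delta_i-\delta_j)^2}+\lim_{\epsilon\to0}\frac1{8\epsilon}\,\mathbb E\!\!\sum_{i:\,|\delta_i|<\epsilon}\!V_{ii}.\tag{19}$$

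The first term is the cost of learning the eigenspaces of $\rho_1-\rho_2$. The second is the cost of misjudging the sign of a small eigenvalue, and it vanishes for qubits.

For $d=K=2$, let $a$ be the distance between the two Bloch vectors, and let $b$ be the distance from the origin to the line through them. For uniform points in the ball, $\mathbb E[1/a]=6/5$ and $\mathbb E[b^2/a]=12/35$. Hence

$$C_{2,2}=\frac14\,\mathbb E\,\frac{2-b^2}{a}=\frac{18}{35},$$

which recovers the expansion $17/70+18/(35n)$ of [6].

#### 2) Large dimension

The three parameters will enter only through

$$\kappa=\frac Kd+\frac{K^2}n .\tag{20}$$

Take $r=K$, so that (16) reads $R_y=(K^2/n+x_y)/\kappa$. Suppose first that (6) holds with $\kappa_0=u+v>0$. By Appendix B, $c^y_\ell=1$ for all $\ell\ge1$. Equation (8) then shows that $R_1$ and $R_2$ become free, each with free cumulants $\kappa_0^{1-\ell}$. These are the cumulants of the Marchenko–Pastur law of mean $1$ and variance $1/\kappa_0$.

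The first absolute moment of the difference of two such free variables is computed in [16, Theorem 4 and Corollary 2], whose parameter $c$ is $1/\kappa_0$. It equals $2-4F(\kappa_0)$, where

$$F(\kappa)=\begin{cases}\dfrac\kappa4,&\kappa\le\dfrac12,\\[2ex] \dfrac12-\dfrac1{4\pi}\left[\dfrac{(1+\kappa)\sqrt{2\kappa-1}}{\kappa}+(4-2\kappa)\arcsin\dfrac1{\sqrt{2\kappa}}\right],&\kappa\ge\dfrac12.\end{cases}\tag{21}$$

Thus $P^{(n)}_{\min}\to F(\kappa_0)$ along such sequences. The function $F$ is continuous, with $F(0)=0$ and $F(\infty)=1/2$.

The two extremes are covered by the bounds

$$\frac12-\frac1{\sqrt{8\kappa}}\le P^{(n)}_{\min}\le\frac\kappa2,\tag{22}$$

which hold for all $n,d,K$ and are proved in Appendix E.

Now take any sequence with $n,d\to\infty$, and pass to a subsequence on which $K/d$ and $K^2/n$ converge in $[0,\infty]$. If $\kappa$ tends to $0$ or $\infty$, then (22) gives $P^{(n)}_{\min}-F(\kappa)\to0$. Otherwise $K\to\infty$ and (6) holds, which gives the same conclusion. We have proved

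$$\boxed{\;\lim_{n,d\to\infty}\ \sup_{K\ge1}\left|P_{\min}^{(n)}-F\!\left(\frac Kd+\frac{K^2}n\right)\right|=0,\;}\tag{23}$$

with no relation required between $n$ and $d$.

For the Hilbert–Schmidt prior the learning curve is $F(1+d^2/n)$. At $n=d^2$ it equals $\frac12-\frac{3\sqrt3}{8\pi}\approx0.293$. The limiting Helstrom error is $F(1)=\frac38-\frac1{2\pi}\approx0.216$.

### C. Comparison between machines

The swap machine does not depend on $K$. It therefore remains optimal when the common value of $K$ is itself random and unknown. In particular, the same measurement is optimal for Haar-random pure templates and for Hilbert–Schmidt templates. This compatibility was observed for qubits in [6], and it holds in every dimension.

The two scenarios also provide a check on each other. Typical induced states have $\mu_y$ equal to the semicircle law of mean $1+u$ and variance $u$. Equation (10) then gives $|w_y(x)|^2=(v+ux)(v+x)/(u+v)$ on $O_y$. So (11) becomes $(v+x)/(u+v)$, which is the limit of (16).

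Finally, consider a machine without quantum memory. It applies a POVM $\{M_z\}$ to $AB$ and then measures $X$. Put $\omega=\omega_1^{(n)}\otimes\omega_2^{(n)}$ and $\tau_z=\omega^{1/2}M_z\omega^{1/2}$. In scenario ii),

$$\operatorname{Tr}_{AB}[M_z\Theta]=\frac{\operatorname{Tr}_{AB}[\tau_z(J_1-J_2)]}{dK+n}.$$

The numerator is a signed sum of $2n$ one-system marginals of $\tau_z$, so its trace norm is at most $2n\operatorname{Tr}\tau_z$. Summing over $z$ shows that the error of any such machine is at least

$$\frac{dK}{2(dK+n)}.\tag{24}$$

For $K^2\ll n\ll dK$ this tends to $1/2$, while the optimal error tends to zero. A gap remains at full rank: for $K=d$ and $n=d^2/4$, the bound (24) equals $0.4$, whereas $F(5)\approx0.367$. By contrast, there is no gap for pure qubits [8]. Separations of this kind for other tasks are given in [20].

## IV. Implementation of the optimal measurement

Swaps with copies of a state can simulate that state as a Hamiltonian [21], and this has been proposed as a way to approximate the Helstrom measurement [22]. Equation (17) shows that a measurement built from swaps is exactly optimal for a given training set.

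The operator $Z=(J_1-J_2)/(2n)$ is an average of $2n$ signed swaps. It therefore has a block encoding of size polynomial in $n$ and $\log d$.

By [23], there is an odd real polynomial $q$ of degree $O(\eta^{-1}\log\eta^{-1})$ that is bounded by $1$ on $[-1,1]$ and within $\eta$ of the sign function for $\eta\le|z|\le1$. Moreover, $q(Z)$ can be block encoded with a number of calls of the order of its degree. A Hadamard test then realizes the POVM $(\mathbb 1\pm q(Z))/2$.

Since $|z|-zq(z)\le2\eta$, the error of this POVM exceeds (17) by at most $nd\eta/(dK+n)\le n\eta$. The optimum is thus reached within $\epsilon$ using $\mathrm{poly}(n,\log d,1/\epsilon)$ gates and no additional training copies.

## V. Conclusions

For induced priors, the optimal learning machine measures the sign of a sum of swaps, whatever the dimension, the rank and the size of the training set. Its error is given by (18) in fixed dimension and by the single curve (23) in high dimension. For assigned spectra, the optimal machine first applies a monotone function to each of the two sums of swaps, and its limiting error is (14).

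We have not obtained rates of convergence in (14) and (23). The expansion (18) is proved for induced priors of full rank, and we have not derived its analogue for assigned spectra.

## Appendix

### A. Derivation of Eq. (8)

Expand $x_{y_1}\cdots x_{y_k}$ into products of swaps. Each product is specified by a sequence of $k$ labels of training systems. Group the sequences by the partition $\pi$ of $\{1,\dots,k\}$ that records which labels coincide. The value $y_i$ is constant on each block. If $\pi$ has $b$ blocks, there are $n^b(1+O(1/n))$ such sequences.

Multiply the transpositions one at a time, following the cycles on the set formed by $X$ and the labels met so far. Write the cycle of $X$ as $(X,a_1,\dots,a_p)$. There are three cases.

- A new label is appended to this cycle.
- A repeated label $a_j$ in this cycle splits off the cycle $(a_j,\dots,a_p)$.
- A repeated label outside this cycle merges two cycles.

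Suppose the last case occurs $e$ times among the $k-b$ repetitions. The product then has $k-b-2e$ cycles besides that of $X$. The expectation of a permutation in a product state factorizes over cycles, so $\pi$ contributes

$$(1+O(1/n))\Big(\frac{r^2}n\Big)^{k-b}r^{-2e}\;\mathbb E\Bigg[\frac{\operatorname{Tr}W_0}{d}\prod_{j=1}^{k-b-2e}\frac{\operatorname{Tr}W_j}r\Bigg].\tag{25}$$

Here $W_j$ is the word in $t_1,t_2$ read along a cycle, and the possibly empty word $W_0$ belongs to the cycle of $X$. The direction of reading does not affect the limit, because $\mathsf M$ is invariant under reversal.

By (6) and (7), only terms with $e=0$ survive. This condition says that no label is used after it has been split off. Equivalently, $\pi$ consists of singletons and mutually noncrossing pairs. In that case $W_0$ lists the singletons outside all pairs. Each pair gives a word listing its opening position, followed by the singletons for which it is the innermost enclosing pair.

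Insert (7) for each of these words, which amounts to choosing a noncrossing partition of each list. In the list of a pair, add the closing position to the block of the opening position, and call that block marked. The result is an element of $NC(y_1,\dots,y_k)$ in which some blocks of size at least two are marked. This is a bijection: the pairs are recovered as the first and last elements of the marked blocks.

A marked block $V$ has weight $vc^{y(V)}_{|V|-1}$ and an unmarked block has weight $uc^{y(V)}_{|V|}$. For nonempty $W_0$, the one missing factor $u$ is supplied by $r/d$. Summing over the markings gives (8).

### B. Derivation of Eq. (7)

*Scenario i).* By (9), $r^{-1}\operatorname{Tr}t_y^\ell\to\int t^{\ell-1}d\mu_y$. Also $|r^{-1}\operatorname{Tr}W|\le C^{\ell-1}$ for every word of length $\ell$. It therefore suffices to prove convergence in probability for each word.

Let $u>0$. By Voiculescu's theorem, independently Haar-rotated bounded Hermitian matrices with limiting spectral laws are almost surely asymptotically free [18]. This gives (7), with $uc^y_\ell$ the limiting free cumulants of $t_y$.

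Let $u=0$, and take $c^y_\ell=\int t^{\ell-1}d\mu_y$. We must show that words containing both letters vanish. For such a word, Hölder's inequality gives

$$|\operatorname{Tr}W|\le C^{\ell-2}\|t_1t_2\|_1\le C^{\ell-2}\sqrt{Cr\operatorname{Tr}t_1t_2}.$$

Since $\mathbb E\operatorname{Tr}t_1t_2=r^2/d$, we get $\mathbb E|r^{-1}\operatorname{Tr}W|=O(\sqrt{r/d})\to0$.

*Scenario ii).* Let the $p$ words have $k$ letters in total, and let $\tau$ be the permutation whose cycles are these words. With $r=K$, Eq. (15) gives

$$\mathbb E\prod_j\frac{\operatorname{Tr}W_j}K=(1+o(1))\sum_\sigma\Big(\frac Kd\Big)^{k-\#(\sigma^{-1}\tau)}K^{\#\sigma+\#(\sigma^{-1}\tau)-k-p},$$

where $\sigma$ permutes only positions that carry the same letter. The last exponent is nonpositive. It is zero exactly when $\sigma$ corresponds to a noncrossing partition of each cycle of $\tau$ [18]. The exponent of $K/d$ is then $\#\sigma-p$. This is (7) with $c^y_\ell=1$.

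### C. Derivation of Eqs. (12) and (13)

We drop the index $y$.

*Limiting laws.* Apply (25) with a single letter. Let $L_k(t)$ be the sum of the limiting weights of the surviving partitions, with the factor $d^{-1}\operatorname{Tr}W_0$ replaced by $t^\ell$ when $W_0$ has length $\ell$. The first position is either a singleton or opens a pair. Hence $L_0=1$ and

$$L_k(t)=tL_{k-1}(t)+v\sum_{j=0}^{k-2}\Big(\int L_j\,d\mu\Big)L_{k-2-j}(t).$$

It follows that $\sum_kL_k(t)z^{-k-1}=(z-v\tilde G-t)^{-1}$, where $\tilde G=\sum_kz^{-k-1}\int L_k\,d\mu$. Thus $\tilde G=\int(z-v\tilde G-t)^{-1}d\mu$. This equation determines the series, so $\tilde G=G$.

If $X$ is in the state $\rho$, the factor belonging to its cycle is $\operatorname{Tr}\rho W_0\to\int t^\ell d\mu$. So the law of $x$ in $\omega^{(n+1)}$ converges in moments to $m'$.

If $X$ is maximally mixed, that factor is $1$ for $\ell=0$ and tends to $u\int t^{\ell-1}d\mu$ otherwise. So the law of $x$ under $\varphi$ converges in moments to a law $m$ with

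$$\int\frac{dm(x)}{z-x}=\frac{1+uG(z)}{w(z)}=\frac{v+uz}{v\,w(z)}-\frac uv .$$

The moment series converges for large $|z|$, so $m$ has compact support. The identity extends analytically to the upper half-plane.

By Stieltjes inversion, $m$ has on $O$ the continuous density
$$\frac{(v+ux)\operatorname{Im}w(x)}{\pi v\,|w(x)|^2}.$$
This forces $v+ux\ge0$ on $O$, and the inequality is strict because $O$ is open and $v>0$. Hence $f$ is positive and continuous on $O$, and $m'=fm$. Equation (12) therefore describes the image of $m$ under $f$.

*Concentration.* Let $m_\lambda$ and $m'_\lambda$ be the laws of $x$ under $\varphi$ and $\omega^{(n+1)}$, conditioned on the diagram $\lambda$ of the training register. We show that their moments concentrate.

Fix $\rho$ with the assigned spectrum. Let $\zeta$ be $\mathbb 1/d$ or $\rho$, respectively, and put $Y=\operatorname{Tr}_X[\zeta_Xx^k]$. By unitary invariance, the $k$th conditional moment is the mean of $Y$ in $\rho^{\otimes n}$ given $\lambda$. Its variance over $\lambda$ is at most $\langle Y^2\rangle-\langle Y\rangle^2$, where brackets denote the mean in $\rho^{\otimes n}$.

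Write $\langle Y^2\rangle$ using two test systems $X,X'$ in the state $\zeta$, and expand into swaps. Terms in which $X$ and $X'$ use disjoint labels cancel against the same terms of $\langle Y\rangle^2$. By the count leading to (25), the other terms of $\langle Y\rangle^2$ total $O(1/n)$.

In any other term of $\langle Y^2\rangle$, with $b$ distinct labels, the $2k$ transpositions connect $b+2$ systems. At least $b+1$ of them merge cycles, so the product has at most $2k-b$ cycles. All the states involved have norm at most $C/r$, so a cycle of length $\ell$ contributes at most $(C/r)^{\ell-1}$. For each $b$ these terms total

$$O\big((r/n)^{2k}n^br^{2k-2b-2}\big)=O(r^{-2}).$$

Thus all moments of $m_\lambda$ and $m_\lambda'$ converge in probability to those of $m$ and $m'$.

*Monotonicity.* By (4), $m'_\lambda=f_\lambda m_\lambda$ with $f_\lambda(x)=R_\lambda(nx/r)$. Sra's theorem [15] states that, for $\rho\ge0$, the ratio $s_\lambda(\rho)/s_\lambda(1^d)$ is nondecreasing in the dominance order on diagrams of equal size. Adding a box of larger content gives a dominating diagram. So $f_\lambda$ is nondecreasing, and we extend it to a nonnegative nondecreasing function on $\mathbb R$.

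Take any sequence of diagrams along which the conditional moments converge to those of $m$ and $m'$. For $[x-\epsilon,x+\epsilon]\subset O$, eventually

$$\frac{m'_\lambda[x-\epsilon,x]}{m_\lambda[x-\epsilon,x]}\le f_\lambda(x)\le\frac{m'_\lambda[x,x+\epsilon]}{m_\lambda[x,x+\epsilon]}.$$

Passing to the limit and letting $\epsilon\to0$ gives $f_\lambda\to f$ on $O$. By monotonicity and the continuity of $f$, the convergence is uniform on compact subintervals.

Finite unions of such intervals carry all but an arbitrarily small part of $m'$. Therefore, for bounded continuous $g\ge0$,

$$\int\min(f_\lambda,g)\,dm_\lambda=\int\min(1,g/f_\lambda)\,dm'_\lambda\to\int\min(f,g)\,dm .$$

Now use $|f_\lambda-g|=f_\lambda+g-2\min(f_\lambda,g)$ and $\int f_\lambda\,dm_\lambda=\int f\,dm=1$. This gives

$$\int|f_\lambda-g|\,dm_\lambda\to\int|f-g|\,dm .$$

By the concentration just proved, the same convergence holds in probability for the random diagram. The left side is at most $1+\sup g$, so its average converges. This is (13).

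### D. Derivation of Eq. (18)

Here $\lesssim$ hides constants independent of $n$ and of the templates. Label the eigenvalues $\delta_i$ of $\Delta=\rho_1-\rho_2$ in uniformly random order.

For fixed templates, let $\varepsilon_i$ be the probability that the swap machine, given $X$ in the state $|i\rangle$, answers contrary to the sign of $\delta_i$. The error of the machine is $\frac12-\frac14\sum_i|\delta_i|(1-2\varepsilon_i)$. Therefore

$$P^{(n)}_{\min}-\bar P_H=\frac d2\,\mathbb E\big[|\delta_1|\,\varepsilon_1\big].\tag{26}$$

Let $\Omega$ be a product purification of the training set. Write $h=(J_1-J_2)/n=\Delta_X+n^{-1/2}\Gamma$, where $\Gamma=\sum_{i,j}\Gamma_{ji}\otimes|j\rangle\langle i|_X$ and

$$\Gamma_{ji}=n^{-1/2}\sum_{a=1}^n\big(|i\rangle\langle j|_{A_a}-|i\rangle\langle j|_{B_a}-\langle j|\Delta|i\rangle\big).$$

The summands are bounded, centred and independent in $\Omega$. Expanding second and fourth moments gives $\|\Gamma_{ji}\Omega\|^2=V_{ij}$ and $\|\Gamma_{lk}\Gamma_{ji}\Omega\|\lesssim1$.

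Let $\gamma=\min_{j\ne1}|\delta_1-\delta_j|$, and define

$$T\psi=\psi|1\rangle+n^{-1/2}N\psi,\qquad N\psi=\sum_{j\ne1}\frac{\Gamma_{j1}\psi\,|j\rangle}{\delta_1-\delta_j}.$$

Direct substitution gives

$$(h-\delta_1)T\psi=n^{-1/2}\,\Gamma_{11}\psi|1\rangle+n^{-1}\,\Gamma N\psi .\tag{27}$$

*Eigenvalues away from zero.* Let $Q$ be the projector of the contrary answer, so that $\varepsilon_1=\|Q\,\Omega|1\rangle\|^2$. It is a spectral projector of $h$ on a half-line at distance $|\delta_1|$ from $\delta_1$. Hence $\|Q\xi\|\le|\delta_1|^{-1}\|Q(h-\delta_1)\xi\|$ for every vector $\xi$. Applying this to $T\Omega$, and then to $\Gamma_{11}\Omega|1\rangle$, gives

$$\|QT\Omega\|\lesssim\frac1{n\delta_1^2}+\frac1{n\gamma|\delta_1|}.$$

Since $\|N\Omega\|\lesssim1/\gamma$, there is a constant $C'$ such that

$$n|\delta_1|\varepsilon_1\le\frac{C'}{\gamma^2}+\frac{C'}{n|\delta_1|^3}\qquad\text{for }|\delta_1|\ge n^{-1/2}.\tag{28}$$

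Now fix templates whose $\delta_i$ are distinct and nonzero. Then $\sqrt n\,Q\,\Omega|1\rangle=-QN\Omega+o(1)$. Also $\|(h-\delta_j)\Gamma_{j1}\Omega|j\rangle\|\lesssim n^{-1/2}$. So, up to $o(1)$, $Q$ keeps the terms of $N\Omega$ with $\delta_1\delta_j<0$ and removes the others. These terms are orthogonal, and therefore

$$n\varepsilon_1\to\sum_{j:\,\delta_1\delta_j<0}\frac{V_{1j}}{(\delta_1-\delta_j)^2}.\tag{29}$$

*Eigenvalues near zero.* For $\theta$ in a fixed bounded interval, put $\psi_\theta=e^{i\theta\Gamma_{11}}\Omega$. This is a product vector in which each summand of $\sqrt n\,\Gamma_{ji}$ has mean $O(n^{-1/2})$. The second and fourth moments therefore remain bounded. By (27),

$$\big\|\partial_\theta T\psi_\theta-i\sqrt n\,(h-\delta_1)T\psi_\theta\big\|\lesssim\frac1{\gamma\sqrt n}.$$

Integrating by Duhamel's formula, the characteristic function of $\sqrt n(h-\delta_1)$ in $\Omega|1\rangle$ is

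$$\langle\Omega|\psi_\theta\rangle+O\Big(\frac1{\gamma\sqrt n}\Big)=e^{-\theta^2V_{11}/2}+O\Big(\frac1{\gamma\sqrt n}\Big).$$

The last step is the Taylor expansion for a sum of bounded independent variables. Thus, if $\delta_1=z/\sqrt n$ with $z\ne0$, and $\gamma$ and $V_{11}$ have positive limits, then

$$\varepsilon_1\to\Phi\big(-|z|/\sqrt{V_{11}}\big),\tag{30}$$

where $\Phi$ is the standard normal distribution function.

*Averaging.* Write $\Sigma=\rho_1+\rho_2$ in the eigenbasis of $\Delta$, and let $\eta=(\delta_2,\dots,\delta_{d-1},\Sigma)$. By Weyl's integration formula, $(\delta_1,\eta)$ has density

$$\varrho\propto\prod_{i<j}(\delta_i-\delta_j)^2\,\det(\rho_1\rho_2)^{K-d}\,\mathbf 1\{\rho_1,\rho_2>0\},\qquad\rho_{1,2}=\frac{\Sigma\pm\Delta}2 .$$

This density has bounded support, and both $\varrho$ and $\varrho/\gamma^2$ are bounded. For almost every $\eta$ it is continuous at $(0,\eta)$. Wherever it is positive, so are $\gamma$ and $V_{11}$.

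Fix $L\ge1$ and split $\mathbb E[n|\delta_1|\varepsilon_1]$ at $|\delta_1|=L/\sqrt n$. In the inner part, substitute $\delta_1=z/\sqrt n$. By (30) and dominated convergence, this part tends to

$$\int d\eta\,\varrho(0,\eta)\int_{-L}^L|z|\,\Phi\big(-|z|/\sqrt{V_{11}}\big)\,dz .$$

As $L\to\infty$, this tends to $\frac12\int\varrho(0,\eta)V_{11}\,d\eta$.

In the outer part, truncate $n|\delta_1|\varepsilon_1$ at the integrable function $C'/\gamma^2$. The truncated quantity converges by (29) and dominated convergence. By (28), the remainder has expectation $O(L^{-2})$, uniformly in $n$. Letting $L\to\infty$ and using (26) gives (18) and (19).

### E. Derivation of Eq. (22)

Equation (15) gives $\mathbb E\operatorname{Tr}\rho_y^2=(d+K)/(dK+1)$. Moreover,

$$\varphi(J_y)=\frac nd,\qquad\varphi(J_1J_2)=\frac{n^2}{d^2},\qquad\varphi(J_y^2)=n+\frac{n(n-1)}d\,\mathbb E\operatorname{Tr}\rho_y^2 .$$

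By (16),

$$\varphi\big((R_1-R_2)^2\big)=\frac{2(d^2-1)n}{(dK+1)(dK+n)}\le\frac2\kappa .$$

The Cauchy–Schwarz inequality in (5) gives the lower bound.

For the upper bound, consider the machine that answers $1$ exactly when the diagram of $AX$ has at most $K$ rows. It never errs when $X$ is in the state $\rho_1$. Otherwise $AX$ has the average state $\omega_1^{(n)}\otimes\mathbb 1/d$.

By the Cauchy decomposition of the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^K)^{\otimes n}$, the diagram $\lambda$ of $A$ has probability $s_\lambda(1^d)s_\lambda(1^K)/D_n$, where $D_n=\binom{dK+n-1}n$. Given $\lambda$, the diagram $\lambda'=\lambda+\square$ has probability $s_{\lambda'}(1^d)/(d\,s_\lambda(1^d))$.

Suppose $\lambda'$ has at most $K$ rows. Every $U(K)$ representation $\lambda'-\square$ occurs in the tensor product of $\lambda'$ with the dual of $\mathbb C^K$. Hence $\sum_{\lambda=\lambda'-\square}s_\lambda(1^K)\le Ks_{\lambda'}(1^K)$. The error of this machine is therefore at most

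$$\frac12\,\frac{K\,D_{n+1}}{d\,D_n}=\frac{K(dK+n)}{2d(n+1)}\le\frac\kappa2 .$$
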